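\documentclass{llncs}

\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}

\numberwithin{equation}{section}

\newtheorem{ass}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{exam}{Example}
\newtheorem{cthm}{Theorem}
\numberwithin{cthm}{section}

\def\Pr{\mathbb{P}}
\def\Ex{\mathbb{E}}
\def\Rl{\mathbb{R}}
\def\e{{\rm e}}
\def\eps{\varepsilon}
\def\yo{y_{\rm obs}}
\def\sigin{\sigma^{\rm in}}
\def\sigout{\sigma^{\rm out}}

\begin{document}
\pagestyle{headings}
\mainmatter
\title{Adaptive Importance Sampling in Polynomial Time for Attractive Autologistic Models with Weak Crossing Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Autologistic Models with Weak Crossings}
\institute{}
\maketitle

\begin{abstract}
Importance sampling for a Markov random field requires an explicitly normalized density close to the model. We show that such a density can be learned in polynomial time for attractive autologistic models drawn in the plane, if every edge is crossed at most once and the interactions $b,b'$ of any two crossing edges satisfy $\e^{-b}+\e^{-b'}\ge1$. Site effects are arbitrary, uncrossed interactions may be strong, and no mixing condition is imposed. This gives a polynomial-time maximum likelihood algorithm for eight-neighbour autologistic regression, on bounded parameter boxes with diagonal interaction in $[0,\log 2]$. For an attractive model on any drawn graph, we approximate the norming constant in polynomial time if each edge with $k$ crossings satisfies $\tanh(b/4)\le q^k$, where $q=(\sqrt2-1)^2$. For every $q>\sqrt2-1$ this task is as hard as approximately counting independent sets in bipartite graphs.
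\end{abstract}

\section{Introduction}

Autologistic regression is a standard model for binary spatial data \cite{Besag,HuWu}. Its likelihood contains a sum over exponentially many configurations, which Monte Carlo maximum likelihood \cite{GT} replaces by an importance sampling estimate. Miasojedow, Niemiro, Palczewski and Rejchel \cite{MNPR} let the instrumental density adapt during the simulation. They proved consistency and asymptotic normality for a fixed model. They also identified the obstacle in large models: the densities that one knows how to normalize fit so poorly that the weights degenerate. We ask for which neighbourhood structures adaptation can remove this obstacle at a cost polynomial in the number of sites.

Covariates make the question difficult, because they produce external fields of both signs. An attractive model whose fields, in the $\pm1$ coding, have one sign admits a fully polynomial randomized approximation scheme (FPRAS) \cite{JS}. With arbitrary fields the problem is equivalent to \#BIS, the approximate counting of independent sets in bipartite graphs \cite{GJ,DGGJ}, for which no FPRAS is known. Exact recursions on a lattice take time exponential in its width \cite{RP}. There are efficient algorithms for restricted ranges of fields \cite{FGY}, for strong random fields \cite{HLPRW} and for certain lattice models at very low temperature \cite{HPR}. For planar two-state systems there are results on small activities \cite{GZ} and on approximating the logarithm of the constant \cite{GJM}. None of these methods gives an FPRAS for arbitrary covariates and strong interactions.

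We obtain one for attractive models on graphs drawn in the plane, restricting only the edges that cross. In the basic case each edge is crossed at most once, and the interactions of two crossing edges satisfy $\e^{-b}+\e^{-b'}\ge1$. Our adaptive algorithm then constructs a normalized density whose importance weights are all nearly equal (Theorem \ref{Main}). The graphs need not be close to planar. The main example, the eight-neighbour lattice with diagonal interaction in $[0,\log2]$, has a crossing in every cell and contains arbitrarily large complete minors. For general drawings it is enough that interactions decay exponentially in the number of crossings. The rate we require is within a factor of two of the best possible, unless \#BIS has an FPRAS (Theorem \ref{Drawings}).

The proof has three parts. First, we couple the clusters of zeros with the clusters of ones so that they never cross, although the edges do. Second, we show that samples under quadratically many boundary conditions suffice to estimate the norming constant under every boundary condition. This is done by a reversible process in which samples split and merge. Third, we sweep through the graph and use these estimates to build the instrumental density.

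Several tools are borrowed. The bond variables are of Edwards--Sokal type \cite{ES}, and the exchange of disagreement clusters comes from \cite{vdB,Sheffield}. Storing one sample that answers exponentially many queries, and drawing fresh samples from the answers by the method of \cite{JVV}, is the idea of \cite{ACJR}; see also \cite{FG}. Weights for a Markov chain are learned in stages in \cite{JSV}. Chains that exchange material between many replicas appear in \cite{CS} and in the recent FPRAS for perfect matchings, as presented in \cite{LM}. Our decomposition of the boundary resembles a context-free grammar. The counting algorithm for grammars \cite{MdC} does not apply directly, since our pieces interact when they are joined.

\section{Autologistic Models Drawn in the Plane}\label{Models}

Let $G=(V,E)$ be a finite graph with $N$ vertices. Multiple edges are allowed. For a \emph{colouring} $y\in\{0,1\}^V$ put
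\begin{equation}\label{Model}
 f(y)=\exp\Big(\sum_{v\in V}a_vy_v+\sum_{e=uv\in E}b_ey_uy_v\Big),\qquad
 c=\sum_yf(y),\qquad \pi=f/c .
\end{equation}
The site effects $a_v$ are arbitrary real numbers. The \emph{size} of the model is $n=N+|E|+\sum_v|a_v|+\sum_e|b_e|$. A drawing of $G$ in the plane is part of the input. Edges are simple arcs with finitely many crossings, and exactly two edges pass through each crossing point.

\begin{ass}\label{Attr}
$b_e\ge0$ for every edge $e$.
\end{ass}

\begin{ass}\label{Weak}
Every edge has at most one crossing. If $e$ crosses $e'$, then
\begin{equation}\nonumber
 \e^{-b_e}+\e^{-b_{e'}}\ge1 .
\end{equation}
\end{ass}
The inequality holds, in particular, when $b_e,b_{e'}\le\log2$.

\subsection{Instrumental densities with almost constant weights}

\begin{thm}\label{Main}
Let Assumptions \ref{Attr} and \ref{Weak} hold and let $\eps,\delta\in(0,1)$. There is a randomized algorithm, running in time polynomial in $n$, $1/\eps$ and $\log(1/\delta)$, which constructs a probability density $h$ on $\{0,1\}^V$. This density can be sampled and evaluated within the same time bound. With probability at least $1-\delta$,
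\begin{equation}\label{Weights}
 \e^{-\eps}c\le \frac{f(y)}{h(y)}\le \e^{\eps}c\qquad\text{for every }y .
\end{equation}
\end{thm}

The proof occupies Sections \ref{Clusters}--\ref{Sweep}. We count arithmetic operations, evaluations of elementary functions and uniform random draws at unit cost. The weights and rates that occur have polynomially bounded logarithms, and every step tolerates exponentially small errors. Polynomially many bits therefore suffice, if ``exact'' sampling is read as sampling with exponentially small error.

By \eqref{Weights}, a single weight $W(y)=f(y)/h(y)$ estimates $c$ within a factor $\e^{\eps}$, so we have an FPRAS. We also have an exact sampler. Fix any colouring $y^0$, draw $Y\sim h$ and accept it with probability
\begin{equation}\label{Reject}
 \e^{-2\eps}\,W(Y)/W(y^0)\in[\e^{-4\eps},1].
\end{equation}
An accepted draw has law $\pi$.

\subsection{Arbitrary drawings}

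We now drop Assumption \ref{Weak}. Let $k_e$ be the number of crossings on $e$, and add $\sum_ek_e$ to the size. For $0<q<1$ consider the condition
\begin{equation}\label{Decay}
 0\le\tanh(b_e/4)\le q^{k_e}\qquad\text{for every }e\in E.
\end{equation}
It puts no upper bound on the interaction of an uncrossed edge.

\begin{thm}\label{Drawings}
(a) If $q\le(\sqrt2-1)^2$, there is an FPRAS for $c$ on the class of drawn models satisfying \eqref{Decay}.

(b) If $q>\sqrt2-1$, an FPRAS on this class would give an FPRAS for \#BIS. This remains true if every edge has at most one crossing.
\end{thm}

\begin{proof}
Put $\omega_v=2y_v-1$ and $J_e=b_e/4$. Up to site effects and a constant, an edge contributes the factor $1+\omega_u\omega_v\tanh J_e$. Consider a path from $u$ to $v$ with factors of this form and no other factors at its inner vertices. Summing over the inner vertices gives a known multiple of
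\begin{equation}\label{Series}
 1+\omega_u\omega_v\prod_{e\in\text{path}}\tanh J_e .
\end{equation}

(a) Replace each edge with $k_e\ge1$ by a path of $k_e$ edges, each with one crossing and with $\tanh J=(\tanh J_e)^{1/k_e}$. Since $(\sqrt2-1)^2=\tanh(\frac14\log2)$, every crossed edge now has $b\le\log2$. Apply Theorem \ref{Main}.

(b) Take a bipartite graph on $N$ vertices, and put $a_v=0$ and $b_e=-N-\log(1/\eps)$. Then $c$ exceeds the number of independent sets by at most $\eps$. Replacing $y_v$ by $1-y_v$ on one side makes the model attractive. It is therefore enough to simulate an arbitrary attractive model, drawn with straight edges in general position.

We use the following gadget. In the square lattice on $\{0,\dots,r\}\times\{1,\dots,r\}$, contract the first and the last column to single vertices, called left and right. Superimpose the dual graph, with the outer face represented by two vertices, top and bottom. The two graphs are isomorphic and disjoint, and each edge crosses exactly one other. Give every edge the factor $1+q\,\omega_u\omega_v$, and let $\tanh J=q$.

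Sum out the inner vertices of the first graph. The result is a number $A_r$ if left and right agree, and $A_r\delta_r$ if they differ. The same holds for top and bottom in the second graph. Disagreeing edges of the first graph correspond to sets of dual edges with even degrees at the inner vertices, weighted by $\e^{-2J}$ per edge. Left and right differ exactly when top and bottom have odd degree. By the high-temperature expansion, $\delta_r$ is thus the correlation of top and bottom in the dual Ising model with coupling $J^*$, where
\begin{equation}\nonumber
 \tanh J^*=\e^{-2J}=\frac{1-q}{1+q}<\sqrt2-1 .
\end{equation}
This correlation is the probability that top and bottom are connected in the associated random-cluster model. A connecting path visits one of the $r$ vertices of the middle row and, for large $r$, leaves the box of radius $\lfloor r/3\rfloor$ around it. Comparison with the wired box \cite{Grimmett} and Theorem \ref{Sharp} in the Appendix show that $\delta_r$ decays exponentially in $r$.

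Now subdivide each edge $e$ of the given model into $k_e$ pieces with one crossing each and one uncrossed piece. Give the uncrossed piece the coupling $J_e$. Replace each pair of crossing pieces by a gadget, drawn in a thin neighbourhood of the pair. The new model satisfies \eqref{Decay}, with at most one crossing per edge.

By \eqref{Series}, summing out the new vertices multiplies $\tanh J_e$ by $((1-\delta_r)/(1+\delta_r))^{k_e}$. This changes the factor of $e$ by a relative amount at most $2k_e\delta_r\e^{2J_e}$. A polynomially large $r$ makes the sum of these errors smaller than $\eps$. Apart from this error, the two norming constants differ by a known factor and a polynomial power of $A_r$. Finally, $2A_r(1+\delta_r)$ is the norming constant of a model without crossings, so the assumed FPRAS estimates $A_r$ to the required accuracy. \qed
\end{proof}

\subsection{Maximum likelihood with eight neighbours}

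Let $V$ be a finite subset of $\mathbb{Z}^2$, with a covariate vector $\xi_v\in\Rl^p$ at each site. Consider
\begin{equation}\nonumber
 f_\theta(y)=\exp\Big(\sum_v\theta_0^\top\xi_v\,y_v+\theta_1\sum_{|u-v|=1}y_uy_v+\theta_2\sum_{|u-v|=\sqrt2}y_uy_v\Big)=\e^{\theta^\top T(y)},
\end{equation}
where the last two sums run over unordered pairs. The log-likelihood of an observation $\yo$ is $\ell(\theta)=\theta^\top T(\yo)-\log\sum_yf_\theta(y)$. The model simulated in \cite{MNPR} is the case $\xi_v=1$, $\theta_2=0$.

\begin{corollary}\label{MLE}
Let $\Theta\subset\Rl^p\times\Rl\times[0,\log2]$ be a closed box. Suppose that its points and all covariates have norm at most $B$. For every $\yo$ one can compute, in time polynomial in $N$, $p$, $B$ and $1/\eps$, a point $\hat\theta\in\Theta$ such that
\begin{equation}\nonumber
 \Pr\Big(\ell(\hat\theta)\ge\max_\Theta\ell-\eps\Big)\ge\frac34 .
\end{equation}
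\end{corollary}

\begin{proof}
In the straight-line drawing only diagonals cross, so Assumptions \ref{Attr} and \ref{Weak} hold when $\theta_1\ge0$. If $\theta_1<0$, replace $y_v$ by $1-y_v$ on the odd sublattice. This changes the site effects and the sign of $\theta_1$, and leaves $\theta_2$ unchanged. Theorem \ref{Main} and \eqref{Reject} therefore provide a sample $Y$ from the model at any $\theta\in\Theta$.

The vector $T(\yo)-T(Y)$ is an unbiased estimate of $\nabla\ell(\theta)$ with polynomially bounded norm. By Theorem \ref{SGD}, polynomially many steps of projected stochastic gradient ascent reduce the expected error to $\eps/8$. Apply Markov's inequality, and allow a total probability $1/8$ for failures of the sampler. \qed
\end{proof}

Conditioning on some sites, or on independent noisy observations of the sites, only deletes vertices and changes site effects. Theorem \ref{Main} thus also covers imputation and the evaluation of likelihoods with missing data.

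\section{Clusters and Boundary Conditions}\label{Clusters}

\begin{defn}
A \emph{network} is a model \eqref{Model}, drawn in a closed disc and satisfying Assumptions \ref{Attr} and \ref{Weak}, with distinguished vertices $1,\dots,L$ lying on the boundary circle in this order. These vertices are called \emph{terminals}.
\end{defn}

A \emph{boundary condition} is a colouring $\sigma$ of the terminals. Let $c(\sigma)$ be the sum of $f$ over its extensions, and let $\pi_\sigma$ be the corresponding conditional law. For a colour $s\in\{0,1\}$ put $\bar s=1-s$. The same symbols denote the constant boundary conditions. We call $\sigma$ \emph{simple} if the terminals of one of the colours form an interval, possibly empty. There are $O(L^2)$ simple boundary conditions.

We use one topological fact about the disc: two curves joining interlaced pairs of boundary points must meet.

\subsection{Bonds and exchanges}

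Fix a colour $s$. To \emph{add $s$-bonds} to a colouring $y$, open each edge with both ends coloured $s$, independently, with probability $p_e=1-\e^{-b_e}$. The vertices coloured $s$ and the open edges form a subgraph $x$ of $G$, called an \emph{$s$-configuration}. It determines $y$. We regard $x$ as a subset of $V\cup E$, in which an edge is adjacent to its two ends.

The weight $w(x)$ is $f(y)$ times the probability of the bonds. It has the product form
\begin{equation}\label{Product}
 w(x)=C_s\,\lambda(x),\qquad \lambda(x)=\prod_{o\in x}\lambda_o,
\end{equation}
where $\lambda_e=\e^{b_e}-1$ for edges and the vertex factors depend on $s$. For $s=1$ this is immediate, with $\lambda_v=\e^{a_v}$ and $C_1=1$. For $s=0$, first substitute $y_uy_v=(1-y_u)(1-y_v)+y_u+y_v-1$ in \eqref{Model}. Write $\pi^s_\sigma$ for the law of $x$ when $y\sim\pi_\sigma$.

Let $J$ be a set of terminals and let $x,z$ be $s$-configurations. Denote by $C$ the union of the connected components of $x\triangle z$ that meet $J$. The \emph{exchange at $J$} is the map $(x,z)\mapsto(x\triangle C,z\triangle C)$. It \emph{succeeds} if $C$ contains no terminal outside $J$. Given $\sigma$, define two boundary conditions:
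\begin{equation}\nonumber
 \sigin=\begin{cases}\sigma&\text{on }J,\\ \bar s&\text{off }J,\end{cases}
 \qquad
 \sigout=\begin{cases}\bar s&\text{on }J,\\ \sigma&\text{off }J.\end{cases}
\end{equation}

\begin{lemma}\label{Exchange}
The exchange is an involution on pairs of $s$-configurations, and it preserves $w(x)w(z)$. It maps the successful pairs with boundary conditions $(\sigma,\bar s)$ bijectively onto all pairs with boundary conditions $(\sigout,\sigin)$. Hence, for independent $x\sim\pi^s_\sigma$ and $z\sim\pi^s_{\bar s}$,
\begin{equation}\label{Success}
 \Pr(\text{\rm success})=\frac{c(\sigout)\,c(\sigin)}{c(\sigma)\,c(\bar s)}\le1 ,
\end{equation}
and given success the output has law $\pi^s_{\sigout}\otimes\pi^s_{\sigin}$.
\end{lemma}

\begin{proof}
Consider an edge and one of its ends. If exactly one of them lies in $C$, then $x$ and $z$ agree at the other. So in all cases each output agrees with $x$ at both elements, or with $z$ at both. The outputs are therefore subgraphs. The exchange preserves $x\triangle z$ and $x\cap z$. Thus it is an involution and, by \eqref{Product}, preserves the product of the weights.

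An edge of $x\setminus z$ has no end in $z\setminus x$, and vice versa. So each component of $x\triangle z$ lies in one of these two sets. Take a pair with boundary conditions $(\sigout,\sigin)$. The terminals of $J$ at which it disagrees belong to the second configuration, and the other terminals at which it disagrees belong to the first. No component contains both kinds. The exchange therefore succeeds and yields boundary conditions $(\sigma,\bar s)$. The converse direction is clear, and the remaining claims follow by summing weights. \qed
\end{proof}

If $z$ has boundary condition $\bar s$, it contains no terminal. Then $C$ is the union of the components of $x\setminus z$ that meet $J$, and the outputs are $x\setminus C$ and
\begin{equation}\nonumber
 x\rhd_Jz:=z\cup C .
\end{equation}
When $J$ consists of all terminals, success is certain, and $x\rhd_Jz\supseteq z$ has law $\pi^s_\sigma$. Thus
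\begin{equation}\label{Monotone}
 \pi^s_\sigma\text{ stochastically dominates }\pi^s_{\bar s}\quad\text{for every }\sigma .
\end{equation}

\subsection{Keeping the two colours apart}

If bonds of both colours were added independently, a path of ones could cross a path of zeros. But an exchange uses bonds of one colour only, so their joint law is at our disposal in the analysis.

Given $y$, consider each crossing pair $e,e'$ in which $e$ has both ends coloured 1 and $e'$ has both ends coloured 0. Draw one uniform variable $U\in[0,1]$ for this pair. Open $e$ if $U<p_e$, and open $e'$ if $U>1-p_{e'}$. Open every other monochromatic edge with its probability $p_e$. All these draws are independent. The result is a 0-configuration $x^0$ and a 1-configuration $x^1$. We write $\Pr_\sigma$ and $\Ex_\sigma$ for probability and expectation when $y\sim\pi_\sigma$.

\begin{lemma}\label{Apart}
Under $\Pr_\sigma$ we have $x^s\sim\pi^s_\sigma$ for both $s$, and the drawings of $x^0$ and $x^1$ are disjoint.
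\end{lemma}

\begin{proof}
Edges of the same colour use independent variables, which gives the first claim. The two subgraphs have no common vertex. Assumption \ref{Weak} says that $p_e+p_{e'}\le1$, so two crossing edges of different colours are never both open. \qed
\end{proof}

A \emph{cluster} of a configuration is a connected component of its drawing. Two crossing open edges thus belong to the same cluster. For an interval $I=[i,j]$ of terminals, let $K_I(x)$ be the subgraph formed by the clusters of $x$ that meet $I$. We say that $I$ is \emph{sealed} in $x$ if $K_I(x)$ contains no terminal outside $I$.

For $z$ with boundary condition $\bar s$, the set $C$ exchanged at $I$ is the union of the components of $K_I(x)\setminus z$ that meet $I$. Hence $x\rhd_Iz$ depends on $x$ only through $K_I(x)$. If $I$ is sealed, the exchange succeeds for every such $z$.

\begin{exam}\label{Four}
Let $L=4$ and $\sigma=1010$. By Lemma \ref{Apart}, either $\{1\}$ is sealed in $x^1$ or $\{2\}$ is sealed in $x^0$. So \eqref{Success} gives
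\begin{equation}\nonumber
 c(1010)\le\frac{c(1000)\,c(0010)}{c(0000)}+\frac{c(1110)\,c(1011)}{c(1111)}\le2\,c(1010).
\end{equation}
All boundary conditions in the middle are simple. If the network is a single pair of crossing edges, the first inequality reads $1\le\e^{-b_e}+\e^{-b_{e'}}$. Assumption \ref{Weak} is exactly what it needs.
\end{exam}

The next lemma says that a sealed part of a configuration is at least as likely when the rest of the boundary is made constant.

\begin{lemma}\label{Domination}
Fix $I=[i,j]$, $s$ and $\sigma$, and form $\sigin$ with $J=I$. Let $K$ be a possible value of $K_I(x^s)$ under $\Pr_\sigma$ which contains no terminal outside $I$.

(a) $\Pr_\sigma(K_I(x^s)=K)\le\Pr_{\sigin}(K_I(x^s)=K)$.

(b) Suppose that $i<j$ and that $i,j$ lie in one cluster of $K$. Given $K_I(x^s)=K$, the interval $I^\circ=[i+1,j]$ is sealed in $x^{\bar s}$, and the conditional law of $K_{I^\circ}(x^{\bar s})$ is the same under $\Pr_\sigma$ and $\Pr_{\sigin}$.
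\end{lemma}

\begin{proof}
Obtain $G_K$ from $G$ by deleting the vertices of $K$, their incident edges, and all edges that cross an edge of $K$. Then $K_I(x^s)=K$ holds exactly when $x^s=K\cup u$ for a subgraph $u$ of $G_K$. As an $s$-configuration, $u$ has boundary condition $\sigout$. By \eqref{Product},
\begin{align*}
 \Pr_\sigma(K_I(x^s)=K)&=\lambda(K)\,\frac{c(\sigout)}{c(\sigma)}\;\pi^s_{\sigout}(u\subseteq G_K),\\
 \Pr_{\sigin}(K_I(x^s)=K)&=\lambda(K)\,\frac{c(\bar s)}{c(\sigin)}\;\pi^s_{\bar s}(u\subseteq G_K).
\end{align*}
Compare the fractions by \eqref{Success} and the last factors by \eqref{Monotone}. This proves (a).

For (b), remove the drawing of $K$ from the disc. Let $O$ be the union of the remaining components that contain a terminal of $I$. Since $K$ contains a curve from $i$ to $j$, all terminals in $O$ lie strictly between $i$ and $j$. Let $G'$ be the part of $G_K$ drawn in $O$. By Lemma \ref{Apart}, $x^{\bar s}\subseteq G_K$. So $K_{I^\circ}(x^{\bar s})$ lies in $G'$ and is determined by $x^{\bar s}\cap G'$. In particular, $I^\circ$ is sealed.

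The graph $G_K$ is the disjoint union of $G'$ and the rest, and the weight of $u$ factorizes accordingly. Hence the conditional law of $u\cap G'$ does not depend on $\sigma$ outside $I$.

Given $x^s$, the edges with both ends coloured $\bar s$ are open independently. The probability for such an edge $e$ depends only on the edge $e'$ crossing it, if there is one: on the colours of the ends of $e'$ and on whether $e'\in x^s$. Suppose that $e\in G'$. Then $e'\notin K$, and $e'$ crosses no edge other than $e$, so its interior lies in $O$. Each end of $e'$ is therefore in $K$ or in $G'$. If an end is in $K$, then $e'\notin x^s$; otherwise $e'\in G'$. Thus the law of $x^{\bar s}\cap G'$ given $x^s$ depends only on $K$ and $u\cap G'$. This proves (b). \qed
\end{proof}

\subsection{Types and their children}

Fix a boundary condition $\tau$ whose constant $c(\tau)$ we want to estimate. A \emph{type} is a pair $\alpha=(I,s)$, where $I$ is a nonempty interval of terminals. Its \emph{length} is $|I|$. Its boundary condition $\sigma_\alpha$ equals $\tau$ on $I$ and $\bar s$ elsewhere. There are at most $2L^2$ types, and those of length $L$ have $\sigma_\alpha=\tau$. We abbreviate $c(\sigma_\alpha)$, $\pi_{\sigma_\alpha}$ and $\Ex_{\sigma_\alpha}$ to $c_\alpha$, $\pi_\alpha$ and $\Ex_\alpha$.

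Let the boundary condition of $(x^0,x^1)$ agree with $\tau$ on $I=[i,j]$. We call $\alpha=(I,s)$ sealed if $I$ is sealed in $x^s$. A sealed type has the following \emph{children}.
\begin{enumerate}
\item[(i)] If $i=j$, there are none.
\item[(ii)] If $i<j$ and $i,j$ lie in one cluster of $x^s$, the only child is $([i+1,j],\bar s)$.
\item[(iii)] Otherwise, let $l$ be the last terminal in the cluster of $x^s$ containing $i$, with $l=i$ if $i\notin x^s$. The children are $([i,l],s)$ and $([l+1,j],s)$.
\end{enumerate}

\begin{lemma}\label{Children}
The children of a sealed type are sealed.
\end{lemma}

\begin{proof}
Case (ii) is covered by Lemma \ref{Domination}(b). In case (iii), suppose that a cluster meets both $[i,l]$ and $[l+1,j]$. Either it contains $i$ or $l$, or it contains two terminals interlaced with $i$ and $l$. In both cases it is the cluster of $i$, contrary to the choice of $l$. \qed
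\end{proof}

\section{A Resampling Scheme for All Boundary Conditions}\label{Resampling}

In this section we estimate $c(\tau)$ from samples and norming constants for the simple boundary conditions. Rejection sampling along the tree of children would multiply the costs of successive generations. We avoid this by keeping a population of samples in equilibrium, so that pieces are returned and reused.

\subsection{The population process}

A \emph{particle} is a type $\alpha$ together with a colouring whose boundary condition is $\sigma_\alpha$. A \emph{population} $\eta$ is a finite multiset of particles. We write $\eta+y$ when one particle is added, its type being clear from the context.

Fix activities $\zeta_\alpha\ge0$. Let $\Pi$ be the law under which the multiplicities of the particles $(\alpha,y)$ are independent Poisson variables with means $\zeta_\alpha f(y)$. The number of particles of type $\alpha$ is then Poisson with mean $m_\alpha=\zeta_\alpha c_\alpha$. If $y$ occurs $k$ times in $\eta+y$, then
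\begin{equation}\label{Mecke}
 k\,\Pi(\eta+y)=\Pi(\eta)\,\zeta_\alpha f(y).
\end{equation}
A type is \emph{active} if $\zeta_\alpha>0$. Only active types occur below.

\begin{defn}\label{Admissible}
Let $M\ge512L^4$ be an integer. The activities are \emph{admissible} if $1/(64L)\le m_\alpha\le M$ for every active type, and $m_\beta\ge M/(64L)$ for every type $\beta$ shorter than some active type.
\end{defn}

To \emph{cut a piece} of type $\gamma=(J,r)$ from a particle of type $\alpha$, draw a fresh colouring from $\pi_{\bar r}$. Add $r$-bonds to both colourings and exchange at $J$. If the exchange fails, nothing happens. Otherwise erase the bonds. The second output is the \emph{piece}, with boundary condition $\sigma_\gamma$. The first is the \emph{remainder}, with boundary condition $\sigout$ formed from $\sigma_\alpha$, $J$ and $r$.

Each particle of type $\alpha=([i,j],s)$ attempts each of the following moves at rate 1.

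\begin{center}
 \tt Forward moves
\end{center}
\begin{enumerate}\setlength{\parskip}{0pt}\tt
\item Refresh: cut a piece of type $\gamma=\alpha$; keep only the piece.
\item Turn (if $i<j$): cut a piece of type $\gamma=([i+1,j],\bar s)$; keep only the piece.
\item Split at $l$ (for $i\le l<j$): cut a piece of type $\gamma=([l+1,j],s)$; keep it, and keep the remainder with type $\beta=([i,l],s)$.
\item Die (if $i=j$): disappear.
\end{enumerate}

In the first two moves the discarded remainder has a simple boundary condition. For each active $\alpha$, every forward move has a reverse move.
\begin{itemize}
\item To reverse a refresh or a turn, each particle of type $\gamma$ draws a fresh remainder from $\pi_{\sigout}$ at rate $\zeta_\alpha c(\sigout)/(\zeta_\gamma c(\bar r))$.
\item To reverse a split, each pair of particles of types $\beta,\gamma$ is selected, as remainder and piece, at rate $\zeta_\alpha/(\zeta_\beta\zeta_\gamma c(\bar r))$.
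\end{itemize}
In both cases we add $r$-bonds to the remainder and the piece and exchange at $J$. This always succeeds, by Lemma \ref{Exchange}. The colouring of the first output, with type $\alpha$, replaces the selected particles. Finally, for $i=j$ a particle with law $\pi_\alpha$ is born at rate $\zeta_\alpha c_\alpha$. Here $\sigma_\alpha$ is simple. So all the samples and constants used by the process belong to simple boundary conditions.

\begin{lemma}\label{Reversible}
The process does not explode and is reversible with respect to $\Pi$. For admissible activities, the mean total rate of attempted moves under $\Pi$ is at most $R=8L^3M$.
\end{lemma}

\begin{proof}
The number of particles grows by at most one at a time, at a rate at most linear in this number. There are finitely many populations of each size, so explosion is impossible.

Consider a successful cut which turns the configurations $(x,z)$ into $(x',x'')$, while the other particles form $\eta$. By \eqref{Mecke}, its flux under $\Pi$ is
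\begin{equation}\nonumber
 \Pi(\eta)\,\zeta_\alpha\,w(x)w(z)/c(\bar r).
\end{equation}
With the stated rates, the flux of the reverse move is $\Pi(\eta)\zeta_\alpha w(x')w(x'')/c(\bar r)$. The two agree by Lemma \ref{Exchange}. Births balance deaths by \eqref{Mecke}.

The mean number of particles is at most $2L^2M$, and each has at most $2L$ forward moves. The total reverse flux equals the successful forward flux. \qed
\end{proof}

\subsection{The effect of one more particle}

Let $Q(\eta,\eta')$ denote the jump rates. For a function $\phi$ on populations with values in $[0,1]$, put
\begin{equation}\nonumber
 \mathcal V(\phi)=\sum_{\eta\ne\eta'}\Pi(\eta)Q(\eta,\eta')\,|\phi(\eta')-\phi(\eta)| .
\end{equation}
For a particle $(\alpha,y)$ define
\begin{equation}\nonumber
 d_\alpha(y)=\Ex_{\eta\sim\Pi}|\phi(\eta+y)-\phi(\eta)|,\qquad
 D(\phi)=\max_{\alpha\text{ active}}\Ex_{y\sim\pi_\alpha}d_\alpha(y).
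\end{equation}
We shall bound $D$ in terms of $\mathcal V$. First we show that one more particle of an abundant type has little effect on expectations.

\begin{lemma}\label{Bath}
Let $H$ take values in $[0,1]$, let $0<\rho\le1$, and suppose that $\rho m_\gamma\ge2$. Then
\begin{equation}\nonumber
 \Ex_{y\sim\pi_\gamma}\big(\Ex_\Pi H(\eta+y)-\Ex_\Pi H(\eta)\big)_+\le\rho\,\Ex_\Pi H+\e^{-\rho^2m_\gamma/4}.
\end{equation}
\end{lemma}

\begin{proof}
Write $m=m_\gamma$. Let $A$ be the set of $y$ for which the difference is positive, and let $p=\pi_\gamma(A)$. The number $S$ of particles of type $\gamma$ in $A$ is Poisson with mean $mp$. By \eqref{Mecke}, the left-hand side equals
\begin{equation}\nonumber
 \Ex_\Pi\big[H\cdot(S/m-p)\big]\le\rho\,\Ex_\Pi H+\Ex(S/m-p-\rho)_+ .
\end{equation}
Since $\rho m/2\ge1$, we have $u_+\le\e^{\rho mu/2}$ for all real $u$. The last term is therefore at most $\exp\{mp(\e^{\rho/2}-1-\rho/2)-\rho^2m/2\}\le\e^{-\rho^2m/4}$. \qed
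\end{proof}

\begin{prop}\label{Insertion}
For admissible activities and every $\phi$ with values in $[0,1]$,
\begin{equation}\nonumber
 D(\phi)\le512L^4\,\mathcal V(\phi)+4L^3\delta_M,\qquad\text{where }\ \delta_M=\e^{-M/(4096L^7)}.
\end{equation}
\end{prop}

\begin{proof}
Put $D=D(\phi)$, $\Lambda=64L\,\mathcal V(\phi)$ and $\rho=1/(4L^3)$. In the arguments of $\phi$ and $d_\alpha$, a configuration stands for its colouring.

Fix an active type $\alpha$ and one of its forward moves. Apply the move to $y\sim\pi_\alpha$, and let $\eta\sim\Pi$ be independent. Then
\begin{equation}\label{OneMove}
 \Ex\big[\,|\phi(\eta+y)-\phi(\eta+\text{kept particles})|\,;\ \text{success}\,\big]\le\Lambda .
\end{equation}
Indeed, by \eqref{Mecke}, this move contributes $m_\alpha$ times the left-hand side to $\mathcal V(\phi)$.

Step 1: Telescoping. For $\alpha=(I,s)$ and an $s$-configuration $x$ which agrees with $\tau$ on $I$ and in which $I$ is sealed, let
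\begin{equation}\nonumber
 g_\alpha(x)=\Ex_{z\sim\pi^s_{\bar s}}\,d_\alpha(x\rhd_Iz).
\end{equation}
This is a function of $K_I(x)$. Given $(x^0,x^1)$, write $g_\alpha=g_\alpha(x^s)$. Lemma \ref{Exchange} and \eqref{OneMove}, applied to the refresh move, give
\begin{equation}\label{Refresh}
 \Ex_\alpha g_\alpha=\Ex_\alpha d_\alpha,\qquad \Ex_\alpha|g_\alpha-d_\alpha|\le\Lambda .
\end{equation}
Put $\Delta_\alpha=0$ if $\alpha$ is not sealed, and otherwise
\begin{equation}\nonumber
 \Delta_\alpha=\Big(g_\alpha-\sum_{\beta\text{ child of }\alpha}g_\beta\Big)_+ .
\end{equation}
Which of the cases (i)--(iii) occurs is determined by $K_I(x^s)$. In cases (i) and (iii), so is $\Delta_\alpha$. In case (ii), $\Delta_\alpha$ is a function of $K_I(x^s)$ and $K_{I^\circ}(x^{\bar s})$. The two parts of Lemma \ref{Domination} therefore yield
\begin{equation}\label{Transfer}
 \Ex_\sigma\Delta_\alpha\le\Ex_\alpha\Delta_\alpha\qquad\text{whenever $\sigma=\tau$ on $I$.}
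\end{equation}

Take any active type $\alpha_0$. Under its own boundary condition it is sealed, and by Lemma \ref{Children} so are all its descendants. They are active and distinct, and their intervals lie in that of $\alpha_0$. Summing over the tree of descendants, including its root, gives $g_{\alpha_0}\le\sum_\alpha\Delta_\alpha$. By \eqref{Refresh} and \eqref{Transfer},
\begin{equation}\label{Telescope}
 D\le\sum_{\alpha\text{ active}}\Ex_\alpha\Delta_\alpha .
\end{equation}

Step 2: Deaths and turns. If $\alpha$ has length one, then $\Ex_\alpha\Delta_\alpha=\Ex_\alpha d_\alpha\le\Lambda$, by \eqref{OneMove} for the death move. For a longer type, \eqref{Refresh} gives
\begin{equation}\label{Defect}
 \Ex_\alpha\Delta_\alpha\le\Lambda+\Ex_\alpha\Big(d_\alpha-\sum_{\beta\text{ child of }\alpha}g_\beta\Big)_+ .
\end{equation}
In case (ii), the turn performed with the bonds of $x^{\bar s}$ succeeds for every fresh configuration $z$. If $x''$ is its piece and $\gamma$ is the child, then
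\begin{equation}\nonumber
 d_\alpha(y)\le\Ex_\Pi|\phi(\eta+y)-\phi(\eta+x'')|+d_\gamma(x'').
\end{equation}
The average of the last term over $z$ is $g_\gamma$. By Lemma \ref{Apart}, $x^{\bar s}$ has the same law as the configuration used in the move. So \eqref{OneMove} shows that case (ii) contributes at most $\Lambda$ to the last expectation in \eqref{Defect}.

Step 3: Splits. Let $A_l$ be the event that case (iii) occurs with a given $l$. The children are $\beta=([i,l],s)$ and $\gamma=([l+1,j],s)$. Put $x=x^s$, and let $(x',x'')$ be the remainder and the piece of the split at $l$, performed with a fresh $z$.

On $A_l$ the split succeeds for every $z$. By Lemma \ref{Exchange}, the law of $(x',x'')$ restricted to $A_l$ is at most $\pi^s_\beta\otimes\pi^s_\gamma$. The exchange only removes from $x$ a part of $K_{[l+1,j]}(x)$. Hence $K_{[i,l]}(x')=K_{[i,l]}(x)$ and $g_\beta(x')=g_\beta(x)$.

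Let $H(\eta)=|\phi(\eta+x')-\phi(\eta)|$, so that $\Ex_\Pi H=d_\beta(x')$. Pass from $\eta+x$ to $\eta$ through $\eta+x'+x''$ and $\eta+x''$. The triangle inequality gives
\begin{equation}\nonumber
 d_\alpha(x)\le g_\beta(x)+d_\gamma(x'')+e_1+e_2+e_3,
\end{equation}
where
\begin{align*}
 e_1&=\Ex_\Pi|\phi(\eta+x)-\phi(\eta+x'+x'')|,\\
 e_2&=\big(\Ex_\Pi H(\eta+x'')-\Ex_\Pi H(\eta)\big)_+,\\
 e_3&=|d_\beta(x')-g_\beta(x')|.
\end{align*}
The average of $d_\gamma(x'')$ over $z$ is $g_\gamma(x)$. Thus $A_l$ contributes at most $\Ex[e_1+e_2+e_3;A_l]$ to the last expectation in \eqref{Defect}.

We have $\Ex[e_1;A_l]\le\Lambda$ by \eqref{OneMove}. For the other two terms, bound the law of $(x',x'')$ by the product law. Then $\Ex[e_3;A_l]\le\Lambda$ by \eqref{Refresh}. Since $m_\gamma\ge M/(64L)$, Lemma \ref{Bath} applies for each fixed $x'$ and gives $\Ex[e_2;A_l]\le\rho D+\delta_M$.

There are at most $L-1$ values of $l$, so $\Ex_\alpha\Delta_\alpha\le L(2\Lambda+\rho D+\delta_M)$ for every active type. Now \eqref{Telescope} reads
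\begin{equation}\nonumber
 D\le4L^3\Lambda+D/2+2L^3\delta_M,
\end{equation}
which is the assertion. \qed
\end{proof}

\subsection{Raising the activities}

Let $P_t$ be the semigroup of the process with stationary law $\Pi$.

\begin{lemma}\label{Increment}
Let the activities be admissible. Let $\Pi^-$ be the Poisson law obtained by lowering one mean $m_\alpha$ by at most 1. Then $\Pi^-\le\e\,\Pi$ and
\begin{equation}\label{TV}
 \|\Pi^-P_t-\Pi\|_{\rm TV}\le\e\Big(512L^4\sqrt{R/t}+4L^3\delta_M\Big).
\end{equation}
\end{lemma}

\begin{proof}
Let $\Pi^u$ be the law with $m_\alpha$ lowered by $u$. We recover $\Pi$ by adding an independent Poisson population which is empty with probability $\e^{-u}$. So $\Pi^u\le\e^u\Pi$. For $\phi$ with values in $[0,1]$, differentiating the Poisson probabilities gives
\begin{equation}\nonumber
 \frac{\rm d}{{\rm d}u}\Ex_{\Pi^u}\phi=-\Ex_{\eta\sim\Pi^u}\Ex_{y\sim\pi_\alpha}\big[\phi(\eta+y)-\phi(\eta)\big].
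\end{equation}
Hence $|\Ex_{\Pi^-}\phi-\Ex_\Pi\phi|\le\e\,D(\phi)$.

Take $\phi=P_tF$, where $F$ is an indicator. Then $\Ex_\Pi\phi=\Ex_\Pi F$. The Cauchy--Schwarz inequality, Lemma \ref{Reversible} and Theorem \ref{Energy} give $\mathcal V(\phi)\le\sqrt{R/t}$. Proposition \ref{Insertion} completes the proof. \qed
\end{proof}

To choose the activities we need rough values of the constants $c_\alpha$. For a type of length at least two, let
\begin{equation}\nonumber
 S_\alpha=\sum\frac{c(\sigout)\,c_\gamma}{c(\bar r)},
\end{equation}
where the sum runs over its turn and its splits. This expression involves only shorter types and simple boundary conditions. By \eqref{Success}, $S_\alpha/c_\alpha$ is the sum of the success probabilities of at most $L$ moves. Each success probability is at least the probability of the corresponding case in (ii) or (iii), and these cases are exhaustive. Therefore
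\begin{equation}\label{Rough}
 c_\alpha\le S_\alpha\le L\,c_\alpha .
\end{equation}

Suppose we are given approximations $\tilde c(\sigma)$ for all simple $\sigma$. They replace the true constants in the rates and in $S_\alpha$.

\begin{center}
 \tt Algorithm Boundary
\end{center}
\begin{enumerate}\setlength{\parskip}{0pt}\tt
\item Set $k=1$.
\item For each type of length $k$, put $\bar c_\alpha=2\tilde c(\sigma_\alpha)$ if $k=1$, and $\bar c_\alpha=8\hat S_\alpha$ otherwise. Here $\hat S_\alpha$ is $S_\alpha$ computed from $\tilde c$ and the earlier estimates.
\item Start afresh, with an empty population and zero activities.
\item Go through the types of length at most $k$, shortest first. For each $\alpha$ repeat $M$ times: add $1/\bar c_\alpha$ to $\zeta_\alpha$ and run the process for time $t$.
\item For each type of length $k$, put $\hat c_\alpha=\bar c_\alpha N_\alpha/M$, where $N_\alpha$ is the number of its particles.
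\item If $k<L$, increase $k$ and go to 2. Otherwise return $\hat c_{([1,L],1)}$.
\end{enumerate}

\begin{prop}\label{Boundary}
Let $0<\eps\le1$. One can choose $M$, $t$ and $1/\eps_0$, polynomial in $L$ and $1/\eps$, with the following property. Suppose that for every simple $\sigma$ we have independent samples from $\pi_\sigma$, and a fixed number $\tilde c(\sigma)$ within a factor $\e^{\eps_0}$ of $c(\sigma)$. Then for every $\tau$, algorithm \texttt{Boundary}, stopped after polynomially many operations, returns $c(\tau)$ within a factor $\e^\eps$ with probability at least $3/4$.
\end{prop}

\begin{proof}
Consider round $k$, and suppose that all earlier estimates are correct within a factor of 2. Each term of $\hat S_\alpha$ is then correct within a factor of 8. By \eqref{Rough}, $c_\alpha\le\bar c_\alpha\le64Lc_\alpha$. Each increment in step 4 thus raises one mean by an amount in $[1/(64L),1]$, and the activities after every increment are admissible.

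Consider the run following one increment, started from the preceding Poisson law $\Pi^-$. With exact rates, its error is bounded by \eqref{TV}. Since $\Pi^-\le\e\,\Pi$, its expected number of attempted moves is at most $\e Rt$. Using $\tilde c$ changes each rate by a factor at most $\e^{2\eps_0}$. Couple the two processes so that they make the same moves for as long as possible. They separate before time $t$ with probability at most $(\e^{2\eps_0}-1)\e Rt$. We abort the algorithm if a run makes more than $1/\eps_0$ attempts. This adds at most $\eps_0\e Rt$ to the error.

Markov kernels contract total variation, so the errors of successive runs add up. There are at most $2L^3M$ runs over all rounds. Under the exact Poisson law at the end of a round, $\hat c_\alpha/c_\alpha=N_\alpha/m_\alpha$, and Chebyshev's inequality gives
\begin{equation}\nonumber
 \Pr\big(|N_\alpha/m_\alpha-1|>\eps/2\big)\le\frac{256L}{\eps^2M}.
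\end{equation}
Outside this event the estimate is correct within a factor $\e^\eps$, and also within a factor of 2.

Take $M=\lceil C_0L^8/\eps^2\rceil$ with a large absolute constant $C_0$. Then the Chebyshev bounds for all types and the terms containing $\delta_M$ sum to less than $1/12$. Next choose $t$, and then $\eps_0$, so that each of the two remaining groups of errors sums to less than $1/12$. Polynomial values suffice. The population is never larger than the total number of attempts, so each move takes polynomial time. If the algorithm aborts or an estimate is zero, we let it return 1. \qed
\end{proof}

\section{The Adaptive Algorithm}\label{Sweep}

It remains to supply the samples for simple boundary conditions. We obtain them by importance sampling, from densities learned on smaller networks.

\subsection{Sweeping through the graph}

Different components of the drawing are independent under $\pi$. We can treat them separately, with $\eps/N$ and $\delta/N$ in place of $\eps$ and $\delta$. So assume that the drawing is connected.

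At each crossing, join consecutive ends of the two edges by new edges with $b=0$, drawn alongside the half-edges. The new edges cross nothing, and the uncrossed edges now contain a spanning tree. Order the vertices $v_1,\dots,v_N$ so that each set $V_j=\{v_1,\dots,v_j\}$ spans a subtree.

Define network $j$ as follows. Delete $V_j$ and the edges inside it. Keep each edge leaving $V_j$, replacing its end in $V_j$ by a new terminal with zero site effect. To see that this is a network, remove from the sphere a thin neighbourhood of the subtree. Since no edge crosses the tree, what remains is a disc with the terminals on its boundary. Network 0 is the original model, without terminals, and network $N$ is empty. Write $f_j$, $c_j$ and $\pi_{j,\sigma}$ for the objects belonging to network $j$.

A boundary condition $\sigma$ of network $j$ and a colour $s$ of $v=v_{j+1}$ determine a boundary condition $\sigma^{(s)}$ of network $j+1$. We have
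\begin{equation}\label{Chain}
 \pi_{j,\sigma}(y_v=s)\ \propto\ \exp\Big(sa_v+s\sum_eb_e\sigma_e\Big)\,c_{j+1}(\sigma^{(s)}),
\end{equation}
where the sum runs over the edges joining $v$ to terminals, and $\sigma_e$ is the colour of the terminal of $e$.

Suppose that positive functions $\hat c_{j+1},\dots,\hat c_N$ are available. Colour $v_{j+1},\dots,v_N$ one after another, using \eqref{Chain} with these functions in place of the true constants. This defines a normalized density $h_{j,\sigma}$. Sampling or evaluating it takes at most $2N$ function evaluations.

\begin{center}
 \tt Algorithm AdapSweep
\end{center}
\begin{enumerate}\setlength{\parskip}{0pt}\tt
\item Set $\hat c_N=1$ and $j=N-1$.
\item If $j=0$, return the density $h=h_0$.
\item For each simple $\sigma$ of network $j$, compute $\tilde c_j(\sigma)$ by importance sampling from $h_{j,\sigma}$. From further independent draws, make a list of samples from $\pi_{j,\sigma}$ by rejection.
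\item Store these lists together with a list of uniform random numbers. Define $\hat c_j(\tau)$ as the median of several runs of Boundary, each reading its random input from its own part of the stored lists.
\item Decrease $j$ by one and go to 2.
\end{enumerate}

Once the lists are stored, $\hat c_j$ is a deterministic function. Evaluating it does not call any of $\hat c_{j+1},\dots,\hat c_N$. This is why the costs of the levels do not multiply.

\begin{proof}[of Theorem \ref{Main}]
Put $\eps'=\eps/(2N)$. Call $\hat c_j$ \emph{good} if it is within a factor $\e^{\eps'}$ of $c_j$ at every boundary condition. Condition on the data stored at levels $j+1,\dots,N$, and suppose that their functions are good. Each conditional probability used by $h_{j,\sigma}$ is then correct within a factor $\e^{2\eps'}$. Consequently,
\begin{equation}\label{LevelWeights}
 \e^{-\eps}c_j(\sigma)\le f_j/h_{j,\sigma}\le\e^\eps c_j(\sigma)
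\end{equation}
on all extensions of $\sigma$.

Let $j\ge1$, and let $L\le|E|$ be the number of terminals. Take $\eps_0$ from Proposition \ref{Boundary}, applied with accuracy $\eps'$. The importance weights in step 3 have mean exactly $c_j(\sigma)$, and they are bounded as in \eqref{LevelWeights}. By Hoeffding's inequality, polynomially many draws make all $\tilde c_j(\sigma)$ correct within a factor $\e^{\eps_0}$, except with probability $\delta/(3N)$. Rejection as in \eqref{Reject} gives exact independent samples, with acceptance probability at least $\e^{-4}$. Polynomially many trials fill all the lists, except with probability $\delta/(3N)$. In particular, the errors of the previous levels are not inherited.

Fix $\tau$. On the events just described, the runs in step 4 are conditionally independent given $\tilde c_j$. Each is accurate with probability at least $3/4$, by Proposition \ref{Boundary}. With $O(L+\log(N/\delta))$ runs, their median fails with probability at most $2^{-L}\delta/(3N)$. A union bound over the $2^L$ boundary conditions shows that $\hat c_j$ is good, except with total probability $\delta/N$.

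By induction, all the functions are good with probability at least $1-\delta$. Then \eqref{LevelWeights} for $j=0$ is \eqref{Weights}. The list lengths, and the cost of evaluating one $\hat c_j$, are bounded by a polynomial that does not depend on $j$. Each level makes polynomially many evaluations. If a list cannot be filled in the allotted time, return the uniform density. The total time is thus polynomial in $n$, $1/\eps$ and $\log(1/\delta)$. \qed
\end{proof}

\subsection{Conclusions}

Under Assumptions \ref{Attr} and \ref{Weak}, a polynomial amount of adaptation removes the degeneracy of importance weights, whatever the covariates and the strength of the uncrossed interactions. This is a result about complexity. The degree of our polynomial is large, and we make no claim about practical running times.

Theorem \ref{Drawings} leaves open the range $(\sqrt2-1)^2<q\le\sqrt2-1$. For edges crossed once, it corresponds to interactions between $\log2$ and the critical value $2\log(1+\sqrt2)$ of the square lattice. Example \ref{Four} shows that our decomposition fails beyond $\log2$, so a different argument is needed there. The hardness proof uses inhomogeneous graphs. It does not decide the complexity of the lattice model of Corollary \ref{MLE} for larger $\theta_2$.

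\appendix

\section{Appendix: auxiliary results}

The first result is the exponential decay of \cite[Theorem 1.2]{DRT}, combined with the critical point of the square lattice \cite{Onsager}.

\begin{cthm}\label{Sharp}
Let $0<\tanh J<\sqrt2-1$. Consider the random-cluster model with edge parameter $1-\e^{-2J}$ and cluster weight 2, on the box of radius $r$ in $\mathbb Z^2$ with wired boundary. The probability that the centre is connected to the boundary decays exponentially in $r$.
\end{cthm}

The second is the standard bound for projected stochastic gradient methods \cite[Section 2.2]{NJLS}. The use of stochastic gradients for Gibbs fields goes back to \cite{Younes}.

\begin{cthm}\label{SGD}
Let $\ell$ be concave and differentiable on a compact convex set $\Theta$ of diameter $\Delta$. Make $m$ steps of projected gradient ascent, with conditionally unbiased gradient estimates of norm at most $\Gamma$ and step size $\Delta/(\Gamma\sqrt m)$. The average $\bar\theta$ of the $m$ points at which the gradient was estimated satisfies $\Ex[\max_\Theta\ell-\ell(\bar\theta)]\le\Delta\Gamma/\sqrt m$.
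\end{cthm}

The third is a standard property of reversible semigroups.

\begin{cthm}\label{Energy}
Let $P_t$ be the semigroup of a non-explosive Markov chain on a countable space, with rates $Q$ and reversible probability law $\Pi$. If $|F|\le1$, then
\begin{equation}\nonumber
 \sum_{\eta\ne\eta'}\Pi(\eta)Q(\eta,\eta')\big(P_tF(\eta')-P_tF(\eta)\big)^2\le1/t .
\end{equation}
\end{cthm}

\begin{proof}
Put $\phi=P_tF$. By Fatou's lemma, the sum is at most $\liminf_{u\downarrow0}2u^{-1}\langle\phi,\phi-P_u\phi\rangle_\Pi$. By the spectral theorem, this is at most $2\sup_{\lambda\ge0}\lambda\e^{-2\lambda t}=1/(\e t)$. \qed
\end{proof}

\end{document}
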